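# A Short Convergence Proof for Wasserstein-based Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-based projections, introduced by Heaton, Wu Fung, Lin, Osher and Yin, learn the projection onto a convex set of true signals from samples. The main theorem of those authors states that the learned iterates converge to the exact projection in mean square. We give a short, self-contained proof. Expanding one norm and completing one square shows that the mean-square error satisfies $\delta_{k+1}\le(1-\gamma_k)^2\delta_k+C\gamma_k^2$, where $\gamma_k$ is the anchoring parameter, and the theorem follows at once. For $\gamma_k=1/k$, the same inequality gives $\delta_{k+1}\le C/k$, which has the optimal worst-case order.

## 1. Introduction

In an inverse problem, one observes $b=A(u^\star)+\varepsilon$ and wishes to estimate the signal $u^\star$. If plausible signals lie in a set $\mathcal M$, it is natural to minimize the misfit with $b$ over $\mathcal M$. Most solvers for this task call the projection $P_{\mathcal M}$, which must be learned when $\mathcal M$ is known only through samples.

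The Wasserstein-based projection (WP) method of Heaton, Wu Fung, Lin, Osher and Yin [6] learns it by repeating three operations. It trains a 1-Lipschitz function to separate the current estimates from true signals, takes a gradient step on that function, and averages the result with the initial estimate $u^1$. Their main result [6, Theorem 3.10] is that the iterates converge to $P_{\mathcal M}(u^1)$ in mean square.

The original proof is indirect. It bounds the limit superior of an auxiliary sequence by contradiction, extracts two nested subsequences, proves asymptotic regularity along them, and then invokes a lemma on scalar recursions. This suggests a question:

<p align="center"><i>Can the error of each iterate be bounded directly by the error of the previous one?</i></p>

**Contribution.** We prove the theorem of [6], for all admissible relaxation and anchoring parameters, from such a one-step bound. Let $\beta_k$ be the mean distance from the $k$-th iterate to $\mathcal M$. The gradient step lowers the mean-square error by a multiple of $\beta_k^2$. The averaging creates a cross term that is at most a multiple of $\gamma_k\beta_k$. The net effect is a concave quadratic in $\beta_k$, whose maximum is of order $\gamma_k^2$. We therefore never need to know how $\beta_k$ behaves. The proof uses no subsequences and no external convergence result, and it also gives a rate.

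**Outline.** Section 2 recalls the method and Section 3 states the results. Section 4 compares the argument with earlier work. Section 5 gives two examples, and Section 6 concludes. The complete proofs are in Appendix A.

## 2. Wasserstein-based Projections

### 2.1. Projection Background

Let $\mathcal X$ be a finite dimensional real Hilbert space, and let $\mathcal M\subset\mathcal X$ be nonempty, convex and compact. Write $P_{\mathcal M}(u)$ for the point of $\mathcal M$ nearest to $u$, and set

$$
d_{\mathcal M}(u)\triangleq\|u-P_{\mathcal M}(u)\|,\qquad
n(u)\triangleq\begin{cases}\big(u-P_{\mathcal M}(u)\big)/d_{\mathcal M}(u)&\text{if }u\notin\mathcal M,\\ 0&\text{if }u\in\mathcal M.\end{cases}
$$

Let $\Gamma$ be the set of nonnegative 1-Lipschitz functions on $\mathcal X$. The triangle inequality gives $d_{\mathcal M}\in\Gamma$. The only other fact our proofs need is the projection inequality [2, Theorem 3.16]:

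$$
\langle u-P_{\mathcal M}(u),\,v-P_{\mathcal M}(u)\rangle\le0\qquad\text{for all }u\in\mathcal X,\ v\in\mathcal M. \tag{2.1}
$$

### 2.2. Algorithm

Let $\mathbb P_{\rm true}$ and $\mathbb P^1$ be Borel probability measures on $\mathcal X$, describing true signals and initial estimates. As in [6], fix a family of functions $\{J_\theta\}_{\theta\in\mathcal I}$, an anchoring sequence $\{\gamma_k\}$, and parameters

$$
\tau>0,\qquad p\ge1,\qquad \mu_1,\mu_2\ge0,\qquad s\triangleq\mu_1+\mu_2\in(0,2).
$$

Each iterate $u^k$ is a function of the random input $u^1\sim\mathbb P^1$. Its law is denoted $\mathbb P^k$, and $\mathbb E$ without a subscript is expectation over $u^1$. The training and deployment algorithms of [6] use the same update, so we state them together.

> **Algorithm 1 (WP).** For $k=1,2,\dots$:
>
> 1. Choose $J_k\in\{J_\theta\}_{\theta\in\mathcal I}$ minimizing
> $$\phi_k(f)\triangleq\mathbb E_{u\sim\mathbb P_{\rm true}}\big[f(u)+\tau f(u)^p\big]-\mathbb E\big[f(u^k)\big].$$
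> 2. Set $\beta_k\triangleq\mathbb E[J_k(u^k)]-\mathbb E_{u\sim\mathbb P_{\rm true}}[J_k(u)]$.
> 3. Set $g_k(u)\triangleq u-\big(\mu_1\beta_k+\mu_2J_k(u)\big)\nabla J_k(u)$ where $J_k$ is differentiable, and $g_k(u)\triangleq u$ elsewhere.
> 4. Set $u^{k+1}\triangleq\gamma_ku^1+(1-\gamma_k)\,g_k(u^k)$.

**Remark 2.1 (Choice of minimizer).** The minimizer in Line 1 is not unique. The analysis in [6] works with a formula for $g_k$ that is derived under the convention $J_k=d_{\mathcal M}$ [6, Section 2.3]. Throughout this paper we require only that

$$
J_k\text{ is differentiable at }\mathbb P^k\text{-almost every point outside }\mathcal M. \tag{2.2}
$$

This is a weaker convention, since $d_{\mathcal M}$ is differentiable everywhere outside $\mathcal M$. Some convention is needed: Section 5.2 shows that the theorem is false for completely arbitrary minimizers. ◆

## 3. Convergence Analysis

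The five assumptions are those of [6].

**Assumption 3.1.** The set $\mathcal M=\operatorname{supp}(\mathbb P_{\rm true})$ is convex and compact.

**Assumption 3.2.** The measure $\mathbb P^1$ has bounded support.

**Assumption 3.3.** For every $k$, the law of $P_{\mathcal M}(u^k)$ is $\mathbb P_{\rm true}$.

**Assumption 3.4.** The family $\{J_\theta\}_{\theta\in\mathcal I}$ equals $\Gamma$.

**Assumption 3.5.** The anchoring parameters satisfy $\gamma_k\in(0,1]$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

Each $g_k$ is Borel and maps bounded sets to bounded sets. By induction each $u^k$ is a bounded random vector, so all expectations below are finite.

We first identify the step that training produces.

**Lemma 3.6.** *Under Assumptions 3.1–3.4, for every $k$ we have $\beta_k=\mathbb E[d_{\mathcal M}(u^k)]$ and, almost surely,*

$$
g_k(u^k)=u^k-\big(\mu_1\beta_k+\mu_2d_{\mathcal M}(u^k)\big)\,n(u^k). \tag{3.1}
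$$

To state the main result, define

$$
\delta_k\triangleq\mathbb E\big[\|u^k-P_{\mathcal M}(u^1)\|^2\big],\qquad
R\triangleq\sup_{u\in\operatorname{supp}(\mathbb P^1)}d_{\mathcal M}(u)<\infty,\qquad
C\triangleq\frac{10R^2}{s(2-s)}.
$$

**Theorem 3.7 (Convergence of Wasserstein-based Projections).** *Under Assumptions 3.1–3.5, the iterates of Algorithm 1, with minimizers as in Remark 2.1, satisfy*

$$
\delta_{k+1}\le(1-\gamma_k)^2\delta_k+C\gamma_k^2\qquad\text{for all }k\ge1. \tag{3.2}
$$

*Consequently, $u^k\to P_{\mathcal M}(u^1)$ in mean square and in probability. If $\gamma_k=1/k$, then $\delta_{k+1}\le C/k$ for all $k\ge1$.*

The convergence statement is [6, Theorem 3.10]. Inequality (3.2) and the rate are additions.

## 4. Related Works

### 4.1. The Original Proof

The proof in [6] follows Yao, Postolache and Naseer [13] and has six steps. Its first step shows that $g_k$ lowers the mean-square error by at least $s(2-s)\beta_k^2$. We keep this estimate and reprove it in (A.2) and (A.4).

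The difference lies in the cross term created by the anchor. In [6] it is bounded, using (2.1), by the distance of the *next* iterate $u^{k+1}$ from $\mathcal M$. The mean of that distance must then be shown to vanish along a suitable subsequence. We apply (2.1) at the *current* iterate $u^k$, where the decrease is measured, so the two terms can be compared directly.

This removes the a priori bound on $\delta_k$ (Step 2 in [6]), the contradiction argument (Step 4), the subsequences (Step 5) and the asymptotic regularity argument (Step 6). The scalar recursion that remains is an elementary case of a well-known lemma [12, Lemma 2.5], and we solve it directly.

### 4.2. Halpern Iteration

Anchoring is due to Halpern [5]. Convergence under Assumption 3.5 alone is known for strongly nonexpansive and related operators [3, 10].

The closest quantitative work we know is that of Barros, Guigues, Behling and Santos [1]. They treat operators on $\mathbb R^n$ that satisfy a pointwise decrease condition, and prove convergence using a subsequence criterion. Under a linear error bound and further conditions on $\{\gamma_k\}$, they obtain a norm error of order $\gamma_k^{1/2}$, which matches our rate for $\gamma_k=1/k$. Their decrease condition can fail for $g_k$ when $\mu_1>0$. All signals then share the step $\mu_1\beta_k$, so a signal close to $\mathcal M$ can overshoot and end up farther from its projection.

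### 4.3. Random Projection Methods

Line 4 of Algorithm 1 is a gradient step of size $\gamma_k$ on $\frac12\|\cdot-u^1\|^2$, taken after a step toward $\mathcal M$. In methods that alternate objective and feasibility steps, it is a known device to absorb a term linear in the distance to the feasible set into a quadratic decrease. See Nedić [8], Wang and Bertsekas [11], and Nedić and Necoara [9]. We borrow that device.

In those works the decrease controls the mean of the squared distance. Here it controls only the square of the mean distance. This suffices because, by Assumption 3.2, the cross term is also controlled by the mean distance.

### 4.4. Adversarial Regularizers and Wasserstein GANs

Lunz, Öktem and Schönlieb [7, Theorem 2] showed that $d_{\mathcal M}$ solves the training problem with $\tau=0$. Uniqueness on $\operatorname{supp}(\mathbb P^k)$ for $\tau>0$ is [6, Theorem 3.6]. Identity (A.1) condenses the parts of those arguments that are needed here. Finding the gradient of an optimal 1-Lipschitz function from a segment on which it has slope one is standard in optimal transport; see, e.g., [4, Proposition 1].

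## 5. Examples

In both examples $\mathcal X=\mathbb R$, $\mathcal M=\{0\}$, and $\mathbb P_{\rm true}$ is the point mass at $0$. Assumption 3.3 then holds automatically. By (A.1), the function $d_{\mathcal M}=|\cdot|$ minimizes every $\phi_k$ over $\Gamma$. Neither example is used in the proofs.

### 5.1. Rate Illustration

Take $J_k=|\cdot|$, $\gamma_k=1/k$ and $(\mu_1,\mu_2)=(\frac12,0)$. Fix an integer $K\ge1$, and let $u^1$ equal $1$ with probability $1/K$ and $0$ otherwise, so that $R=1$.

The trajectory from $0$ stays at $0$. Let $a_k$ be the trajectory from $1$. If $a_k\in(0,1]$, then $\beta_k=a_k/K$ and

$$
a_{k+1}=\gamma_k+(1-\gamma_k)\Big(1-\frac1{2K}\Big)a_k\in\Big[\Big(1-\frac1{2K}\Big)a_k,\ 1\Big].
$$

Induction and Bernoulli's inequality give $a_{K+1}\ge\frac12$. Since $\delta_{K+1}=a_{K+1}^2/K$, this and Theorem 3.7 yield

$$
\frac1{4K}\le\delta_{K+1}\le\frac{40}{3K}.
$$

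For these parameters, no bound depending on the data only through $R$ can improve on the order $1/k$.

### 5.2. A Degenerate Minimizer

Let $u^1=1$ with probability one. Whenever $u^k=1$, the function $J_k(u)=\min\{|u|,1\}$ has the same loss as $|\cdot|$, so it is a minimizer. It is not differentiable at $1$, so $g_k(1)=1$ and $u^{k+1}=1$. With this choice the iterates never move, although Assumptions 3.1–3.5 hold for any admissible $\{\gamma_k\}$. Thus the convention in Remark 2.1 cannot simply be dropped.

## 6. Conclusion

Convergence of Wasserstein-based projections follows from a single one-step inequality, in which the decrease from the gradient step absorbs the cross term from the anchor. The constant depends only on the relaxation parameters and on the largest initial distance to $\mathcal M$. As in [6], the analysis assumes exact training. A natural next question is how training errors perturb (3.2).

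## Appendix A. Proofs

**Lemma 3.6.** *Under Assumptions 3.1–3.4, for every $k$ we have $\beta_k=\mathbb E[d_{\mathcal M}(u^k)]$, and (3.1) holds almost surely.*

*Proof.* Put $w=P_{\mathcal M}(u^k)$, $d=d_{\mathcal M}(u^k)=\|u^k-w\|$ and $n=n(u^k)$. Since $w$ has law $\mathbb P_{\rm true}$, every $f\in\Gamma$ satisfies

$$
\phi_k(f)-\phi_k(d_{\mathcal M})=\mathbb E\big[\underbrace{f(w)+d-f(u^k)}_{\ge0}\big]+\tau\,\mathbb E\big[\underbrace{f(w)^p}_{\ge0}\big]. \tag{A.1}
$$

For the minimizer $f=J_k$ the left side is at most zero. Hence $J_k(w)=0$ and $J_k(u^k)=d$ almost surely, and so $\beta_k=\mathbb E[d]$.

Fix an outcome at which these two equalities hold. If $d=0$, then $u^k$ minimizes $J_k$, so $g_k(u^k)=u^k$ whether or not the gradient exists. If $d>0$, we may assume by (2.2) that the gradient exists. For $0<h\le d$,

$$
J_k(u^k-hn)\le J_k(w)+\|u^k-hn-w\|=J_k(u^k)-h.
$$

Letting $h\downarrow0$ gives $\langle\nabla J_k(u^k),n\rangle\ge1$. Since $\|\nabla J_k(u^k)\|\le1=\|n\|$, this forces $\nabla J_k(u^k)=n$. In both cases (3.1) holds. ∎

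**Theorem 3.7.** *Under Assumptions 3.1–3.5, the iterates of Algorithm 1, with minimizers as in Remark 2.1, satisfy (3.2) and converge to $P_{\mathcal M}(u^1)$ in mean square and in probability. If $\gamma_k=1/k$, then $\delta_{k+1}\le C/k$ for all $k\ge1$.*

*Proof.* We derive (3.2) (Step 1) and then iterate it (Step 2).

**Step 1.** Fix $k$, keep the notation $w,d,n$ above, and put

$$
z=P_{\mathcal M}(u^1),\qquad \gamma=\gamma_k,\qquad \beta=\mathbb E[d],\qquad \lambda=\mu_1\beta+\mu_2d\ge0,\qquad c=s(2-s)\in(0,1].
$$

Almost surely $\|u^1-z\|\le R$ and, by Lemma 3.6, $g_k(u^k)=u^k-\lambda n$. Inequality (2.1), applied at $u^k$ and at $u^1$, gives $\langle n,w-z\rangle\ge0$ and $\langle u^1-z,w-z\rangle\le0$. Since $u^k-z=(w-z)+d\,n$, it follows that

$$
\langle n,u^k-z\rangle\ge d\qquad\text{and}\qquad\langle u^1-z,u^k-z\rangle\le Rd.
$$

Using $\|n\|\le1$, we obtain

$$
\|g_k(u^k)-z\|^2\le\|u^k-z\|^2-\lambda(2d-\lambda), \tag{A.2}
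$$

$$
\langle u^1-z,\,g_k(u^k)-z\rangle\le R(d+\lambda). \tag{A.3}
$$

Now $\lambda=s\beta+\mu_2(d-\beta)$, and $d-\beta$ has mean zero. Hence $\mathbb E[d+\lambda]=(1+s)\beta\le3\beta$ and

$$
\mathbb E[\lambda(2d-\lambda)]=c\beta^2+\mu_2(2-\mu_2)\operatorname{Var}(d)\ge c\beta^2. \tag{A.4}
$$

Take the mean square of $u^{k+1}-z=\gamma(u^1-z)+(1-\gamma)\big(g_k(u^k)-z\big)$ and insert these bounds. With $t=(1-\gamma)\beta$, the result is

$$
\delta_{k+1}\le(1-\gamma)^2\delta_k+\gamma^2R^2+6\gamma Rt-ct^2.
$$

Completing the square gives $6\gamma Rt-ct^2\le9\gamma^2R^2/c$. Since $1+9/c\le10/c$, this proves (3.2).

**Step 2.** Given $\varepsilon>0$, choose $N$ such that $C\gamma_k\le\varepsilon$ for all $k\ge N$. For these $k$, (3.2) gives $\delta_{k+1}-\varepsilon\le(1-\gamma_k)(\delta_k-\varepsilon)$. Therefore

$$
\delta_{k+1}\le\varepsilon+\delta_N\prod_{j=N}^k(1-\gamma_j)\le\varepsilon+\delta_N\exp\Big(-\sum_{j=N}^k\gamma_j\Big)\xrightarrow[k\to\infty]{}\varepsilon.
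$$

As $\varepsilon$ is arbitrary, $\delta_k\to0$, and Markov's inequality gives convergence in probability.

If $\gamma_k=1/k$, then (3.2) reads $k^2\delta_{k+1}\le(k-1)^2\delta_k+C$, which telescopes to $k^2\delta_{k+1}\le Ck$. ∎
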